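# Voltage-fed PI Control of the Boost Converter: A Short Proof of the Local Stability Results

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the analysis by Fang, Ortega and Griñó of the averaged, unsaturated Boost converter with a resistive load under direct PI control of the voltage, with gains $K_P\ge 0$ and $K_I>0$. Without inductor resistance there is a single equilibrium, which is unstable. With inductor resistance, and a set point below the maximal attainable voltage, there are two. The one with minimal current is unstable. The one with maximal current was shown to be locally stable under lower bounds on both gains, by means of a computer algebra expansion. We replace that expansion, and the estimates that follow it, by three immediate bounds on the coefficients of the characteristic polynomial. The shorter proof also gives more: the maximal current equilibrium is locally exponentially stable *for all* $K_P\ge0$ and $K_I>0$. An explicit ellipsoid contained in its domain of attraction is provided.

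**Keywords:** PI control, Power converters, Lyapunov stability, Passivity

## 1 Introduction

The Boost converter is the standard circuit for raising a DC voltage, and the most direct way to regulate it is to feed the voltage error to a PI controller. The behavior of this loop is not obvious. The averaged model is *bilinear*, the voltage is a *non-minimum phase* output at the usual operating point, and the inductor resistance creates a second operating point with the same voltage.

The steady-state characteristic and the small-signal model of the converter are textbook material [3], and PI design in the presence of the right half-plane zero is studied in [1]. C.-C. Fang [4] related the two operating points to a saddle-node bifurcation. He also applied the Routh–Hurwitz test under proportional control, with the feedback sign opposite to the one used here.

The result that concerns us is due to L. Fang, Ortega and Griñó [5, Propositions 1 and 2], who determined the equilibria of the PI loop and their stability.¹ The laborious part of their proof is the Routh–Hurwitz inequality $a_1a_2>a_0$ at the maximal current equilibrium. They expand $a_1a_2-a_0$ with Maple, collect the negative terms in three auxiliary polynomials and bound each of them. This leads, in the notation of Section 2, to the sufficient conditions
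$$
K_P\ge \frac12 d_1^2,\qquad K_I\ge\frac{5}{16}\frac{d_1}{y_\star^2}. \tag{1}
$$
They point out that other gains also work, without determining which. The later paper [2] still describes stabilization as conditional on the choice of gains, and we know of no other proof.

In this note we keep the linearization approach of [5], but we do *not* substitute the equilibrium formulas into the characteristic polynomial. We leave it in terms of the equilibrium current $\bar x_1$ and control $\bar u$. At the maximal current equilibrium one then reads off
$$
a_2>d_1,\qquad a_1>K_I\bar x_1,\qquad 0<a_0<d_1K_I\bar x_1,
$$
and $a_1a_2>a_0$ follows. The product is never expanded, and (1) is not needed.

Section 2 contains the model, its equilibria and the characteristic polynomial. The stability results are proved in Section 3, and Section 4 closes the note.

¹ The passivity-based designs that [5] recalls from earlier papers are not treated here.

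## 2 Closed-loop Model and Some Properties

This section collects the two computations we need. The cases with and without inductor resistance are handled together.

### 2.1 The scaled model and the PI controller

We use the scaled average model of [5],
$$
\dot x_1=1-d_1x_1-x_2u,\qquad \dot x_2=-d_2x_2+x_1u. \tag{2}
$$
Here $x_1$ is the inductor current, $x_2$ is the output voltage and $u\in\mathbb R$ is the control, which is not saturated. The constants $d_1\ge0$ and $d_2>0$ are the scaled inductor resistance and load conductance. Given a set point $y_\star>0$, the controller is
$$
\dot x_c=y_\star-x_2,\qquad u=u_0+K_Ix_c+K_P(y_\star-x_2). \tag{3}
$$
As in [5], we assume throughout that $K_P\ge0$, $K_I>0$ and $u_0\in\mathbb R$. The closed-loop state is $\chi:=\operatorname{col}(x_1,x_2,x_c)$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced matrix norm.

### 2.2 Equilibrium set

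By (2) and (3), the equilibria are the points $\bar\chi=\operatorname{col}\big(\bar x_1,\,y_\star,\,(\bar u-u_0)/K_I\big)$ such that
$$
d_1\bar x_1+y_\star\bar u=1,\qquad \bar x_1\bar u=d_2y_\star. \tag{4}
$$
The first equation splits the source voltage into the drop across the resistor and the average drop across the switch. Stability will be decided by the sign of their *difference*
$$
\sigma:=d_1\bar x_1-y_\star\bar u. \tag{5}
$$

**Fact 1.** If $d_1=0$ there is exactly one equilibrium, with $\bar x_1=d_2y_\star^2$, $\bar u=1/y_\star$ and $\sigma=-1$. If $d_1>0$ and
$$
4d_1d_2y_\star^2<1, \tag{6}
$$
there are exactly two, given by
$$
\bar x_1=\frac{1+\sigma}{2d_1}>0,\qquad \bar u=\frac{1-\sigma}{2y_\star}>0,\qquad \sigma=\pm\sqrt{1-4d_1d_2y_\star^2}. \tag{7}
$$

*Proof.* The first claim is immediate from (4). For $d_1>0$, (4) says precisely that $d_1\bar x_1$ and $y_\star\bar u$ have sum $1$ and product $d_1d_2y_\star^2$. They are therefore the two positive numbers $\frac12\big(1\pm\sqrt{1-4d_1d_2y_\star^2}\big)$, in either order. ∎

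### 2.3 Error dynamics and characteristic polynomial

Fix an equilibrium and put $e:=\chi-\bar\chi$. Then $u-\bar u=k^\top e$ with $k:=\operatorname{col}(0,-K_P,K_I)$. Subtracting the equilibrium equations from (2) and (3) gives the exact error dynamics
$$
\dot e=Ae+(k^\top e)\begin{bmatrix}-e_2\\ e_1\\0\end{bmatrix},\qquad
A:=\begin{bmatrix}-d_1&K_Py_\star-\bar u&-K_Iy_\star\\ \bar u&-d_2-K_P\bar x_1&K_I\bar x_1\\0&-1&0\end{bmatrix}. \tag{8}
$$
Expanding $p(\lambda):=\det(\lambda I-A)$ along the last row,
$$
p(\lambda)=\lambda\big[(\lambda+d_1)(\lambda+d_2+K_P\bar x_1)+\bar u(\bar u-K_Py_\star)\big]+K_I\big[(\lambda+d_1)\bar x_1-y_\star\bar u\big].
$$
In view of (5), this is $\lambda^3+a_2\lambda^2+a_1\lambda+a_0$ with
$$
\begin{aligned}
a_2&=d_1+d_2+K_P\bar x_1,\\
a_1&=K_I\bar x_1+K_P\sigma+d_1d_2+\bar u^2,\\
a_0&=K_I\sigma.
\end{aligned} \tag{9}
$$

## 3 Main Stability Results

We rely on three classical results, all of which are also used in [5].

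- **T1** (Lyapunov's indirect method [6, Theorem 4.7 and Corollary 4.3]). An equilibrium of a smooth vector field is unstable if the Jacobian there has an eigenvalue with positive real part. It is locally exponentially stable if the Jacobian is Hurwitz.
- **T2** (Routh–Hurwitz). If $a_0,a_1,a_2>0$ and $a_1a_2>a_0$, all roots of $p(\lambda)=\lambda^3+a_2\lambda^2+a_1\lambda+a_0$ have negative real part.²
- **T3** (Lyapunov equation [6, Theorem 4.6]). If $A$ is Hurwitz and $Q=Q^\top>0$, then $A^\top P+PA=-Q$ has a unique solution, and $P=P^\top>0$.

² Indeed, $p(-a_2)=a_0-a_1a_2<0<p(0)$, so there is a root $-\mu$ with $0<\mu<a_2$. The other two roots have sum $\mu-a_2<0$ and product $a_0/\mu>0$.

### 3.1 The case $d_1=0$: one unstable equilibrium

**Proposition 1.** *Let $d_1=0$. For all $K_P\ge0$, $K_I>0$ and $u_0\in\mathbb R$, the loop (2), (3) has exactly one equilibrium, and it is unstable.*

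*Proof.* By Fact 1 the equilibrium is unique and $\sigma<0$. Thus $p(0)=K_I\sigma<0$, while $p(\lambda)\to+\infty$ as $\lambda\to+\infty$. Hence $A$ has a positive real eigenvalue, and T1 applies. ∎

### 3.2 The case $d_1>0$: one unstable and one stable equilibrium

**Proposition 2.** *Let $d_1>0$ and assume (6). For all $K_P\ge0$, $K_I>0$ and $u_0\in\mathbb R$, the loop (2), (3) has the following properties.*

**C1** *There are exactly two equilibria, given by (7): the minimal current one $\bar\chi^u$, with $\sigma<0$, and the maximal current one $\bar\chi^s$, with $\sigma>0$.*

**C2** *$\bar\chi^u$ is unstable.*

**C3** *$\bar\chi^s$ is locally exponentially stable.*

**C4** *Let $A$ be the matrix in (8) at $\bar\chi^s$. For any $3\times3$ matrix $Q=Q^\top>0$, the solution $P$ of $A^\top P+PA=-Q$ is positive definite. Whenever*
$$
0<\rho<\rho_0:=\lambda_{\min}(P)\left(\frac{\lambda_{\min}(Q)}{2|k|\,\|P\|}\right)^2,
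$$
*the ellipsoid*
$$
\mathcal D:=\{\chi\in\mathbb R^3\mid(\chi-\bar\chi^s)^\top P(\chi-\bar\chi^s)\le\rho\}
$$
*is forward invariant, and every trajectory starting in it converges exponentially to $\bar\chi^s$.*

*Proof.* Claim **C1** is Fact 1.

**Case of minimal current.** Here $p(0)=K_I\sigma<0$, so **C2** follows as in Proposition 1.

**Case of maximal current.** Here $\bar x_1$, $\bar u$ and $\sigma$ are positive, so (5) gives $0<\sigma<d_1\bar x_1$. All the summands in (9) are nonnegative. Keeping only the first one in $a_2$ and in $a_1$, we get
$$
a_2a_1>d_1\cdot K_I\bar x_1>K_I\sigma=a_0>0. \tag{10}
$$
By T2 the matrix $A$ is Hurwitz, and T1 gives **C3**.

**Domain of attraction.** By T3, $P>0$. Put $V:=e^\top Pe$ and $q:=\lambda_{\min}(Q)$. The quadratic term in (8) has norm at most $|k||e|^2$, hence
$$
\dot V\le-\big(q-2|k|\,\|P\|\,|e|\big)|e|^2.
$$
In $\mathcal D$ we have $|e|^2\le\rho/\lambda_{\min}(P)$, that is, $2|k|\,\|P\|\,|e|\le q\sqrt{\rho/\rho_0}$. Since $V\le\|P\||e|^2$, it follows that
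$$
\dot V\le-\frac{q}{\|P\|}\Big(1-\sqrt{\rho/\rho_0}\Big)V\quad\text{in }\mathcal D.
$$
Trajectories therefore cannot leave the compact set $\mathcal D$, and $V$ decays exponentially along them. This proves **C4**. ∎

**Remark 1.** Propositions 1 and 2 contain the propositions with the same numbers in [5]. There, **C3** is asserted under (1), and **C4** for a sufficiently small, unspecified $\rho$. The ellipsoid is printed in [5] as $\chi^\top P\chi\le\rho$, with a $2\times2$ matrix $Q$. We read these as misprints, since the proof there uses the deviation from $\bar\chi^s$ and a $3\times3$ Jacobian.

**Remark 2.** The absence of gain conditions has a *passivity* interpretation, which the proof does not need. The linearization of (2), from $u$ to $x_2$, has transfer function
$$
W(s)=\frac{\bar x_1s+\sigma}{D(s)},\qquad D(s):=(s+d_1)(s+d_2)+\bar u^2,
$$
and
$$
|D(j\omega)|^2\operatorname{Re}W(j\omega)=\sigma(d_1d_2+\bar u^2)+(d_2\bar x_1+y_\star\bar u)\,\omega^2 .
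$$
At $\bar\chi^s$ it is thus strictly positive real, and **C3** agrees with the classical fact that a PI controller stabilizes such a plant (see [7] for this principle). In particular, the zero $-\sigma/\bar x_1$ is negative there. The instability of the zero dynamics stated in [5, Lemma 1] should accordingly be understood as referring to the minimal current equilibrium only.

**Remark 3.** The instability claims depend on the convention $K_I>0$. They are instances of the well-known requirement that the integral gain and the DC gain of a stable plant have the same sign [8]. If $\sigma<0$ and we take $K_P=0$ and $K_I<0$ close to zero, then $a_0$ is small and positive, while $a_1$ and $a_2$ stay positive and bounded away from zero. By T1 and T2 that equilibrium is then locally stable.

### 3.3 A numerical example

Take the values $y_\star=1$, $d_1=\frac14$ and $d_2=\frac34$ simulated in [5]. The triple $(\bar x_1,\bar u,\sigma)$ equals $(1,\frac34,-\frac12)$ at $\bar\chi^u$ and $(3,\frac14,\frac12)$ at $\bar\chi^s$. At the latter point,
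$$
p(\lambda)=\lambda^3+(1+3K_P)\lambda^2+\Big(3K_I+\frac{K_P}{2}+\frac14\Big)\lambda+\frac{K_I}{2},
$$
and (10) reads $a_2a_1>\frac34K_I>\frac12K_I=a_0$. Conditions (1) would require $K_P\ge\frac1{32}$ and $K_I\ge\frac5{64}$. Proposition 2 also covers smaller gains, including pure integral control with any $K_I>0$.

## 4 Concluding Remarks and Future Research

For $K_P\ge0$, $K_I>0$ and $4d_1d_2y_\star^2<1$, the local behavior of the loop (2), (3) is decided by one sign. An equilibrium is stable exactly when $\sigma>0$, that is, when more than half of the source voltage drops across the inductor resistance. More than half of the supplied power is then lost in that resistance, which supports the conclusion of [5] that the stable equilibrium has little practical value.

The results are local, and the ellipsoid in **C4** may be conservative. Describing the whole domain of attraction, and the effect on it of saturating the control, is left for future work.
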